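# OPTIMAL TRAJECTORY COSTS FROM SHORTEST PATHS ON THE NEAREST-NEIGHBOR GRID

Claude

*Autonomous unpublished manuscript*

## Abstract

A vehicle moves in $\Re^m$ and pays $r(x)$ per unit distance or, more generally, a cost given by a Riemannian metric. The cost is bounded above and away from zero. Confining the vehicle to the axis-parallel arcs of a grid of spacing $h$ normally causes an error that does not vanish with $h$. We remove this error by changing only the arc lengths. For every $m\ge2$, we construct lengths, each depending on one sample of the cost, for which all shortest path distances in a bounded region are within $O(h)$ of the optimal costs if the cost has three bounded continuous derivatives, and within $O(h\sqrt{\log(1/h)})$ if it is Lipschitz. For isotropic costs, the length of an arc is $hr$ times a fixed multiplier. The first rate is optimal. In the plane, we prove that the second is optimal among all cost-independent multipliers. We deduce linear-time algorithms, and we show that all dilations of a closed smooth Riemannian manifold lie within one additive constant of uniformly bounded graphs.

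## I. INTRODUCTION

Suppose that a vehicle travels between two points of $\Re^m$ at unit speed and incurs the cost $\int r(x(t))\,dt$. The simplest discretization uses a grid of spacing $h$, gives each arc the length $hr$, and solves a shortest path problem. It converges to the wrong answer, because diagonal motion is overcharged. Tsitsiklis [T] observed that one would like the discrete problem to be a deterministic shortest path problem, but that this *digitization bias* stands in the way. He therefore turned to the discretized Hamilton–Jacobi (HJ) equation, and showed that it too can be solved in one pass.

We show that the original graph is adequate, provided that its arc lengths oscillate in the right way. In the plane, an arc along which $z_1+z_2$ varies in $[i,i+1]$ and $z_1-z_2$ varies in $[j,j+1]$ (in grid units) receives the length

$$hr\Big(1\mp\frac{f(\theta_i^+)+f(\theta_j^-)}2\Big),\qquad f(u)=\frac{2u-1}{\sqrt{u^2+(1-u)^2}}. \tag{1.1}$$

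The minus sign is for horizontal arcs, $r$ is evaluated at the midpoint, and $\theta^\pm$ are two fixed sequences obtained by reversing binary digits. The error is then $O(h)$ for smooth $r$ and $O(h\sqrt{\log(1/h)})$ for Lipschitz $r$, for all pairs of points in a bounded region. No uniqueness of optimal trajectories is assumed. No other multipliers improve either order. We obtain the same upper bounds in every dimension, and for direction-dependent costs of Riemannian type.

### Related research

The one-pass methods of [T, S] have been extended to direction-dependent costs by enlarging the stencil [SV, M]; see [MM] for recent work. The classical error estimate for monotone schemes with Lipschitz data is $O(\sqrt h)$ [CL]. Even for $r=1$ and a point destination, the standard upwind scheme has an error of order $h\log(1/h)$ [Z]. Convergent graph discretizations, as in [BDW], let the degree grow as the grid is refined.

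The closest work concerns constant costs. Burago and Ivanov [BI] constructed a nonplanar graph of bounded degree whose distances are within an additive constant of those of the Euclidean plane. They asked about $\Re^3$, and about spheres of growing radius. Cai et al. [CCD] weighted the planar grid so that a distance $R$ is reproduced with error $O(R^{8/9})$, and asked whether a bounded error is possible; see also [PT]. Our theorems answer these questions, but the constant cost case is the easy part. A variable cost can be frozen only over about $h^{-1/2}$ arcs, and an error of one grid unit on each such stretch adds up to $O(\sqrt h)$. Our main task is to show that these errors cancel.

Several ideas are borrowed. From [BI] we take the encoding of a convex function by evenly distributed thresholds, the folding of the threshold sequence, the joining of several graphs by long arcs, and the reduction to degree three. Our planar staircases are digital segments in the sense of [CPS]. Crofton's formula was used to choose arc weights in [BK]. Section IV is a discrete version of the perturbed test function method [E]. The lower bound follows the orthogonality ideas of Roth [R] and Halász [H]; a link between digital rays and discrepancy appears in [CKN].

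### Summary of the paper

Section II formulates the problem, and Section III introduces the thresholds. Section IV gives conditions under which a graph that is accurate for constant costs remains accurate for variable ones. These are verified for $m=2$ in Section V and for $m\ge3$ in Section VI. Section VII proves the lower bound. Section VIII contains applications, and Section IX discusses what remains open.

## II. PROBLEM FORMULATION

Fix $m\ge2$ and $\kappa>1$. Let $\mathcal M$ be the set of symmetric $m\times m$ matrices with eigenvalues in $[1/\kappa,\kappa]$. We write $\|v\|_M=\sqrt{v^TMv}$, and $|v|$ for the Euclidean norm. Given $M:\Re^m\to\mathcal M$, let $d(x,y)$ be the infimum of $\int\|\dot\gamma\|_{M(\gamma)}\,dt$ over trajectories from $x$ to $y$. The costs of [T] correspond to $M=r^2I$. We treat two cases together.

- In the *Lipschitz case*, $M$ is Lipschitz and we let $\Lambda=\sqrt{\log(1/h)}$.
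- In the *smooth case*, $M$ is $C^3$ with bounded derivatives and we let $\Lambda=1$.

The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $m$, $\kappa$ and these regularity bounds.

A *rule* assigns a function $w_e:\mathcal M\to(0,\infty)$ to each undirected nearest-neighbor arc $e$ of $\mathbb Z^m$. Let $x_e$ be the midpoint of $e$. We give the arc $he$ the length $h\,w_e(M(hx_e))$, and denote the resulting distance on $h\mathbb Z^m$ by $d_h$.

**Definition 2.1:** A rule is *accurate* if $c\le w_e\le C$, if $w_e(t^2M)=t\,w_e(M)$ for $t>0$, and if, in both cases,

$$|d_h(x,y)-d(x,y)|\le Ch\Lambda\,(1+|x-y|),\qquad x,y\in h\mathbb Z^m,\quad 0<h\le1/2. \tag{2.1}$$

The order $h$ cannot be improved. Let $M=I$, let $x,y$ be opposite corners of a grid square, and let $z$ follow $x$ on a shortest path to $y$. Then $|x-z|+|z-y|\ge2h$, so one of the three distances is wrong by at least $(2-\sqrt2)h/3$.

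In Sections III–VII we measure lengths in units of $h$. The $k$th derivatives of $M$ are then $O(h^k)$, and the right-hand side of (2.1) becomes $C\Lambda(1+h|x-y|)$. We may assume that $h$ is small. In the Lipschitz case we mollify $M$ at unit scale, which preserves the Lipschitz bound and changes all lengths by a factor $1+O(h)$. Thus, in both cases, optimal trajectories are geodesics, and $|\ddot\gamma|\le Ch$ when $\|\dot\gamma\|_{M(\gamma)}=1$. Finally, $L$ is the power of two with $1\le hL^2<4$.

## III. A SEQUENCE OF THRESHOLDS

For an integer $i$ with binary digits $\beta_k=\lfloor i/2^k\rfloor\bmod2$, let $\phi_i=\sum_{k\ge0}\beta_k2^{-k-1}$. This is the van der Corput sequence. Given a permutation $(n_0,\dots,n_3)$ of $(0,1,2,3)$, let

$$\theta_{4i+k}=\tfrac14\big(n_k+|2\phi_i-1|\big),\qquad k=0,\dots,3.$$

The sequence $\theta^+$ corresponds to $(0,1,3,2)$, and $\theta^-$ to $(0,1,2,3)$. For either one, define the *discrepancy* by

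$$D(0,u)=0,\qquad D(j+1,u)-D(j,u)=\mathbf 1\{\theta_j<u\}-u,\qquad u\in[0,1].$$

A *block* is an integer interval $[k\ell,(k+1)\ell)$, with $\ell$ a power of two. The $BV$ norm of a function is its supremum norm plus its total variation.

**Lemma 3.1:** (a) For any block $[a,b)$, both $D(b,u)$ and the mean of $D(\cdot,u)$ over the block are within $C$ of $D(a,u)$.

(b) If $j$ is divisible by a power of two $\ell$, then $|\int_0^1K(u)D(j,u)\,du|\le C\|K\|_{BV}/\ell$.

**Proof:** Let $D'$ be the discrepancy of the sequence $|2\phi_i-1|$. For $u=(k+u')/4$ with $0<u'\le1$, we have $D(4i,u)=D'(i,u')$. It is therefore enough to consider $D'$.

On a block $[a,b)$ of length $\ell$, the $\phi_i$ are the numbers $\delta+k/\ell$, $0\le k<\ell$, for some $\delta\in[0,1/\ell]$. This gives the first claim. Reversing the block replaces $\phi_i$ by $1-\phi_i+2\delta-1/\ell$, and so changes only $O(1)$ of the indicators. Hence

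$$D'(a+j,u)-D'(a,u)=D'(b,u)-D'(b-j,u)+O(1).$$

Averaging over $j$ proves the second claim.

Next, $\int_0^\mu(D'(b,u)-D'(a,u))\,du=\sum_ig(\phi_i)-\ell\int_0^1g$, where $g(t)=(\mu-|2t-1|)^+$. The periodic extension of $g$ is piecewise linear with at most three corners per period. By the trapezoidal rule, this difference is $O(1/\ell)$. Integration by parts gives the bound $C\|K\|_{BV}/\ell$ for one block. The interval between $0$ and $j$ is a union of blocks of distinct lengths, all at least $\ell$, and (b) follows. **Q.E.D.**

Splitting an arbitrary interval into blocks, we obtain

$$|D(b,u)-D(a,u)|\le C\log(2+|b-a|). \tag{3.1}$$

Let $\psi_I$ be the Haar function equal to $1$ on the left half of a block $I$ and to $-1$ on its right half. By part (a), on a block $[a,a+L)$ we have

$$D(j,u)=D(a,u)+d_0(u)+\sum_{I\subset[a,a+L)}d_I(u)\psi_I(j),\qquad |d_0|,|d_I|\le C. \tag{3.2}$$

By orthogonality, the mean of $|D(j,u)-D(a,u)|$ over this block is $O(\sqrt{\log L})$. These facts yield the following.

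**Lemma 3.2:** Consider $\ell$ indices forming a bounded number of consecutive blocks of length $L$, and select the $\mu\ell+O(1)$ indices with the smallest $\theta_j$. The selection agrees with the rule $\theta_j<\mu$ except where $|\theta_j-\mu|\le C/L$. For any fixed $C$ there are only $O(1)$ such indices. The number selected among the first $j$ indices, minus $\mu j$, satisfies (3.1) and has mean absolute value $O(\sqrt{\log L})$.

## IV. FROM CONSTANT TO VARIABLE COSTS

A *network* $\Gamma$ is an undirected graph of bounded degree whose nodes have positions in $\Re^m$. We require that every point be within $C$ of a node, that adjacent nodes be within $C$ of each other, and that the arcs carry uniformly Lipschitz functions $w_e:\mathcal M\to[c,C]$. We use the same symbol for a node and its position. The lengths $w_e(M(x_e))$ define a distance $d_\Gamma$. Note that moving the sampling point $x_e$ by $O(1)$ changes a length by $O(h)$.

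**Property F:** For every constant $M$, we have $d_\Gamma(z,z')=\|z'-z\|_M+O(1)$.

Consider a path with nodes $z_0,\dots,z_N$ and arcs $e_t=(z_t,z_{t+1})$. It is *short* if $hN\le\epsilon$, where $\epsilon$ is a small constant chosen after all the others. A geodesic is short if its length is at most a small multiple of $\epsilon/h$. The path is *straight* if, for $a\le t\le b$ and $\ell=b-a$,

$$\ell\le C(1+|z_b-z_a|),\qquad \operatorname{dist}(z_t,[z_a,z_b])\le C\sqrt{\ell+h\ell^3}. \tag{4.1}$$

**Lemma 4.1:** (a) Under Property F, short shortest paths are straight.

(b) In a short straight path, the chord of a subpath with $\ell\ge C$ arcs makes an angle $O(\ell^{-1/2}+\sqrt\epsilon)$ with the chord $z_N-z_0$.

**Proof:** Shortest paths between nodes at distance $O(\ell)$ have $O(1+\ell)$ arcs, whether or not $M$ is frozen. So, among $z_a,z_t,z_b$, the distance $d_\Gamma$ agrees with $\|\cdot\|_{M(z_a)}$ up to $O(1+h\ell^2)$. The triangle inequality for these points is thus tight up to that amount, which gives (4.1).

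For (b), applying (4.1) twice shows that a subpath with $\ell$ arcs, and any part of it with at least $\ell/2$ arcs, have chords at an angle $O(\ell^{-1/2}+\sqrt{h\ell})$. Sum along a chain of subpaths of doubling size. **Q.E.D.**

We now introduce node potentials. For a pair $\omega=(M,p)$ with $p\in\Re^m$, let $H(\omega)=\|p\|_{M^{-1}}$. Given a path with chord $v^*=z_N-z_0\neq0$, let

$$M^*=M(z_0),\qquad p^*=M^*v^*/\|v^*\|_{M^*},\qquad \omega^*=(M^*,p^*).$$

A *corrector* for the path is a function

$$\chi(z,\omega)=\chi_0(z,\omega)+\sum_\alpha\int_0^1K_\alpha(u,\omega)D_\alpha(s_\alpha(z),u)\,du, \tag{4.2}$$

defined for $|\omega-\omega^*|\le c$, with the following properties. (Our formulas will make sense slightly outside $\mathcal M$.)

(C1) There are $O(1)$ terms. Each $D_\alpha$ is a discrepancy from Section III. Each $s_\alpha$ is a linear function of bounded norm, integer on the nodes of the path, with $|s_\alpha(v^*)|\ge c|v^*|$.

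(C2) The function $\chi_0$ is uniformly bounded and Lipschitz in $\omega$. The map $\omega\mapsto K_\alpha(\cdot,\omega)$ is bounded in $BV$ and Lipschitz into $L^1$.

(C3) For each arc $e=(z,z')$ of the path, $w_e$ has bounded second derivatives, and the *reduced length*

$$S_e(\omega)=H(\omega)w_e(M)-p\cdot(z'-z)-\chi(z',\omega)+\chi(z,\omega) \tag{4.3}$$

is nonnegative.

By Lemma 3.1(b), $\chi$ is bounded. Summing (4.3) at $\omega^*$ gives

$$\sum_tw_{e_t}(M^*)\ge\|v^*\|_{M^*}-2\|\chi\|_\infty. \tag{4.4}$$

The next lemma allows $\omega$ to vary along the path. A bar denotes convolution in $\omega$ with a fixed smooth even probability density, scaled to have radius $1/L$.

**Lemma 4.2:** Consider a short straight path with a corrector, and with $N\ge\sqrt L$. Let $\omega_t=(M_t,p_t)$ satisfy $|\omega_t-\omega^*|\le c/2$ and $|\omega_{t+1}-\omega_t|\le Ch$. In the smooth case, assume also that $\omega_t=\omega(z_t)$, where $|\nabla\omega|\le Ch$ and $|\nabla^2\omega|\le Ch^2$ on a ball containing the path. Then

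$$\Big|\sum_t\big[H(\omega_t)w_{e_t}(M_t)-p_t\cdot(z_{t+1}-z_t)-\bar S_{e_t}(\omega_t)\big]\Big|\le2\|\chi\|_\infty+C\Lambda(hN+1/L).$$

**Proof:** Convolution changes $Hw_e$ by $O(L^{-2})=O(h)$. After summation by parts, it remains to bound

$$\sum_{0<t<N}\big[\bar\chi(z_t,\omega_t)-\bar\chi(z_t,\omega_{t-1})\big].$$

The term $\chi_0$ contributes $O(hN)$. Fix one of the other terms and drop the index $\alpha$. We assume $s(v^*)>0$, the other case being symmetric. By Lemma 4.1(b),

$$s(z_b)-s(z_a)\ge c(b-a)-C,\qquad a\le b.$$

Thus the times at which $s(z_t)$ lies in a block $I$ form an interval of length $O(|I|)$, apart from $O(1)$ times near its ends. The path meets $O(1+N/L)$ blocks of length $L$. We show that each contributes $O(\Lambda/L)$.

On such a block, (3.2) expresses the convolved term as

$$A(\omega)+c_0(\omega)+\sum_Ic_I(\omega)\psi_I(s(z)).$$

Here $|A|\le C/L$ by Lemma 3.1(b), while (C2) gives $|\nabla c_0|,|\nabla c_I|\le C$ and $|\nabla^2c_I|\le CL$. The contribution of $A$ telescopes to $O(1/L)$, and that of $c_0$ is $O(hL)$.

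Let $g_I$ be the value of $\nabla c_I(\omega_t)$ at one of the times when $I$ is visited, and zero if there is none. At all such times,

$$c_I(\omega_t)-c_I(\omega_{t-1})=g_I\cdot(\omega_t-\omega_{t-1})+O(Lh^2|I|).$$

The errors add up to $O(h)$ per step. We are left with

$$\sum_Ig_I\cdot\sum_t\psi_I(s(z_t))(\omega_t-\omega_{t-1}). \tag{4.5}$$

By orthogonality, the mean of $|\sum_Ig_I\psi_I|$ over the block is $O(\sqrt{\log L})$. So (4.5) is $O(hL\sqrt{\log L})$, which settles the Lipschitz case.

In the smooth case, suppose that $I$ lies between $s(z_0)$ and $s(z_N)$. Let $a,t',b$ be the times at which $s$ first passes its left end, its middle and its right end. The inner sum in (4.5) equals $2\omega_{t'}-\omega_a-\omega_b+O(h)$. By (4.1), $z_{t'}$ is within $O(\sqrt{|I|})$ of $[z_a,z_b]$. Considering the values of $s$, it is within $O(\sqrt{|I|})$ of the midpoint. The inner sum is therefore $O(h\sqrt{|I|})$, and summing over $I$ gives $O(hL)$. Only $O(1)$ other blocks of each length are visited. Each contributes $O(h|I|)$, again for a total of $O(hL)$. **Q.E.D.**

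In the smooth case we use a standard local solution of the HJ equation. In the original units, the injectivity radius is bounded below and the geodesic flow is $C^2$. Extend a short geodesic $\gamma$ backward by a fixed fraction of that lower bound, and let $V$ be the distance from the new starting point. On a ball of radius $c/h$ about $\gamma(0)$,

$$H(M,\nabla V)=1,\quad|\nabla^2V|\le Ch,\quad|\nabla^3V|\le Ch^2,\quad\nabla V(\gamma)=M(\gamma)\dot\gamma. \tag{4.6}$$

**Lemma 4.3:** A short straight path with a corrector has length at least

$$d(z_0,z_N)-2\|\chi\|_\infty-1-C\Lambda hN.$$

**Proof:** If $N<\sqrt L$, freezing $M$ causes an error $O(hN^2)\le1$, and (4.4) applies. Let $N\ge\sqrt L$. In the smooth case, take $V$ for the geodesic from $z_0$ to $z_N$, and use Lemma 4.2 with $\omega=(M,\nabla V)$. The result follows because $\bar S\ge0$ and $\sum p_t\cdot(z_{t+1}-z_t)=d(z_0,z_N)+O(hN)$.

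In the Lipschitz case we obtain the $p_t$ as Lagrange multipliers. Let $M_t=M(z_t)$. Let $C_1$ exceed twice every $w_e(M)$ and twice every $\|z_{t+1}-z_t\|_M$. Consider the convex problem

$$\text{minimize}\quad\sum_t\|y_{t+1}-y_t\|_{M_t}+C_2h\sum_t|y_t-z_t|,$$

subject to $y_0=z_0$, $y_N=z_N$ and $\|y_{t+1}-y_t\|_{M_t}\le C_1$. The true cost of the segment $[y_t,y_{t+1}]$ is at most $\|y_{t+1}-y_t\|_{M_t}+Ch(1+|y_t-z_t|)$. For large $C_2$, the optimal value is therefore at least $d(z_0,z_N)-ChN$.

Since $y=z$ is strictly feasible, the optimality conditions provide vectors $p_t$ with $|p_t-p_{t-1}|\le C_2h$ and

$$(p_t-p_{t-1})\cdot(y_t-z_t)=C_2h|y_t-z_t|,$$
$$p_t\cdot(y_{t+1}-y_t)=\|y_{t+1}-y_t\|_{M_t}+C_1(H_t-1)^+,$$

where $H_t=H(M_t,p_t)$. Summing by parts,

$$\sum_tp_t\cdot(z_{t+1}-z_t)\ge d(z_0,z_N)-ChN+C_1\sum_t(H_t-1)^+. \tag{4.7}$$

We check that the $p_t$ are close to $p^*$. Since $|p_t-p_0|\le C\epsilon$, (4.7) implies

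$$p_0\cdot v^*\ge\|v^*\|_{M^*}+C_1N(H_0-1)^+-C\epsilon N(1+H_0).$$

We also have $p_0\cdot v^*\le H_0\|v^*\|_{M^*}$ and $cN\le\|v^*\|_{M^*}\le C_1N/2$. Hence $|H_0-1|\le C\epsilon$, and then $|p_0-p^*|\le C\sqrt\epsilon$. So Lemma 4.2 applies. We combine it with (4.7) and with $H_tw_{e_t}\le w_{e_t}+C_1(H_t-1)^+$. **Q.E.D.**

For the opposite inequality, the network must be able to follow a geodesic.

**Property T:** Let $\gamma:[0,T]\to\Re^m$ be a short unit speed geodesic, with $T$ at least a large multiple of $L$. Let $p(\tau)=M(\gamma(\tau))\dot\gamma(\tau)$ and $\omega_\gamma(\tau)=(M(\gamma(\tau)),p(\tau))$. Then there are a path with a corrector, and times $\tau_0,\dots,\tau_N$, such that:

(T1) Both $\tau_0$ and $T-\tau_N$ lie in $[L,CL]$, and $c\le\tau_{t+1}-\tau_t\le C$.

(T2) The deviations $\delta_t=z_t-\gamma(\tau_t)$ satisfy $|\delta_t|\le C\log L$, $|\delta_b-\delta_a|\le C\sqrt{|b-a|}$ and $\sum|\delta_t|\le CN\sqrt{\log L}$.

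(T3) $\sum_t\sup\{S_{e_t}(\omega):|\omega-\omega_\gamma(\tau_t)|\le2/L\}\le C$.

**Lemma 4.4:** Properties F and T imply $d_\Gamma(x,y)\le d(x,y)+C\Lambda(1+h|x-y|)$.

**Proof:** Cut a minimizing geodesic into $O(1+h|x-y|)$ short pieces. It suffices to follow each piece with error $O(\Lambda)$. If $T=O(L)$, we freeze $M$ and use Property F. Otherwise, take the path of Property T, which is straight by (T1)–(T2). We claim that its length is

$$\tau_N-\tau_0+p(\tau_N)\cdot\delta_N-p(\tau_0)\cdot\delta_0+O(\Lambda). \tag{4.8}$$

In the Lipschitz case, apply Lemma 4.2 and (T3) with $\omega_t=\omega_\gamma(\tau_t)$. Replacing $M_t$ by $M(z_t)$, and summing $p_t\cdot(\delta_{t+1}-\delta_t)$ by parts, both cause errors $O(h\sum|\delta_t|)=O(\Lambda)$. This gives (4.8). In the smooth case, take $\omega_t=(M(z_t),\nabla V(z_t))$, which is within $Ch\log L\le1/L$ of $\omega_\gamma(\tau_t)$. The length is $V(z_N)-V(z_0)+O(1)$, and (4.8) follows from (4.6).

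Finally, $z_0-\gamma(0)=\tau_0\dot\gamma(\tau_0)+\delta_0+O(1)$. By freezing $M$, a node near $\gamma(0)$ can be joined to $z_0$ at cost $\tau_0+p(\tau_0)\cdot\delta_0+O(1+|\delta_0|^2/L)$. We treat the other end in the same way. The terms involving $\delta$ cancel, and the total is $T+O(\Lambda)$. **Q.E.D.**

## V. THE PLANAR GRID

Let $m=2$, and let $\mathbf e_1,\mathbf e_2$ be the unit vectors. For $\sigma=\pm1$ and $u\in[0,1]$, define

$$s_\sigma(z)=z_1+\sigma z_2,\qquad l_{\sigma,u}(z)=\sigma z_2-u\,s_\sigma(z),$$
$$\Phi_\sigma(u)=\|(1-u)\mathbf e_1+u\sigma\mathbf e_2\|_M,\qquad g_\sigma=\Phi_\sigma''/2\in[c,C].$$

Crofton's formula takes the form

$$\|v\|_M=\sum_\sigma\int_0^1g_\sigma(u)\,|l_{\sigma,u}(v)|\,du. \tag{5.1}$$

Indeed, along the segment from $\mathbf e_1$ to $\sigma\mathbf e_2$, both sides have second derivative $\Phi_\sigma''$. They agree at the endpoints, by integration by parts and the identities $\Phi_+'(0)+\Phi_-'(0)=-2\|\mathbf e_1\|_M$ and $\Phi_+'(1)+\Phi_-'(1)=2\|\mathbf e_2\|_M$.

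Let $D_\sigma$ be the discrepancy of $\theta^\sigma$. We replace the linear function $l_{\sigma,u}$ by the integer-valued function

$$\xi_{\sigma,u}(z)=l_{\sigma,u}(z)-D_\sigma(s_\sigma(z),u).$$

A step that raises $s_\sigma$ from $j$ to $j+1$ changes $\xi_{\sigma,u}$ by $-\mathbf 1\{\theta_j^\sigma<u\}$ if it is horizontal, and by $1-\mathbf 1\{\theta^\sigma_j<u\}$ if it is vertical. For $e=(z,z')$, we set

$$w_e(M)=\sum_\sigma\int_0^1g_\sigma(u)\,|\xi_{\sigma,u}(z')-\xi_{\sigma,u}(z)|\,du. \tag{5.2}$$

Suppose that $s_+$ varies in $[i,i+1]$ and $s_-$ in $[j,j+1]$ along $e$. Then

$$w_e=\int_{\theta_i^+}^1g_++\int_{\theta_j^-}^1g_-\quad\text{(horizontal)},\qquad w_e=\int_0^{\theta_i^+}g_++\int_0^{\theta_j^-}g_-\quad\text{(vertical)}.$$

For $M=r^2I$, this is the rule (1.1).

These lengths are bounded away from zero. On a horizontal arc, $i$ and $j$ have the same parity, whereas two thresholds above $3/4$ require $i$ even and $j$ odd. On a vertical arc the parities differ, whereas two thresholds below $1/4$ require both to be even.

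**Lemma 5.1:** Every path with distinct endpoints has a corrector, and Properties F and T hold.

**Proof:** Given $\omega=(M,p)$, let $v=M^{-1}p$, and use in (4.2) the kernels

$$K_\sigma(u,\omega)=-H(\omega)\,g_\sigma(u)\operatorname{sgn}l_{\sigma,u}(v).$$

They satisfy (C2). If $|s_\sigma(v^*)|\le|v^*|/4$, the sign does not depend on $u$ or $\omega$ near $\omega^*$. By Lemma 3.1(b), that term is then Lipschitz in $\omega$, and we count it as $\chi_0$. This gives (C1). Differentiating (5.1) at $v$ shows that

$$S_e(\omega)=H(\omega)\sum_\sigma\int_0^1g_\sigma(u)\big(|\Delta\xi_{\sigma,u}|-\operatorname{sgn}l_{\sigma,u}(v)\,\Delta\xi_{\sigma,u}\big)\,du\ge0, \tag{5.3}$$

where $\Delta$ denotes the increment along $e$. This gives (C3).

Any two nodes can be joined, in one direction or the other, by steps $\mathbf e_1$ and $\sigma\mathbf e_2$ for a suitable $\sigma$. The *staircase* between them is such a path, with its vertical steps at the indices having the smallest $\theta^\sigma_j$. Let $\mu$ be a cutoff separating the two kinds of steps, and let $v'=(1-\mu)\mathbf e_1+\mu\sigma\mathbf e_2$. Along the staircase, $\xi_{\sigma,u}$ is nondecreasing for $u<\mu$ and nonincreasing for $u>\mu$, while $\xi_{-\sigma,u}$ is nonincreasing. These directions agree with the signs of $l_{\pm\sigma,u}(v')$, so (5.3) vanishes for $v=v'$. The staircase from $z$ to $z'$ thus has length $p\cdot(z'-z)+O(1)$ for some $p$ with $H=1$. This is at most $\|z'-z\|_M+O(1)$. Together with (4.4), it proves Property F.

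For Property T, mark points on $\gamma$ at intervals $C_3L$, with $C_3$ large, staying at least one interval away from the ends. At each mark, pick $\sigma$ with $\sigma\dot\gamma_1\dot\gamma_2\ge0$. Within the next half interval, pick a node within $O(1)$ of $\gamma$ at which $s_\sigma$ is divisible by $L$. Join consecutive nodes by staircases, and interpolate the times linearly. Along one staircase, $\gamma$ stays within $O(1)$ of the chord, and its direction within $O(1/L)$ of that of the chord. There are two possibilities.

(i) The chord makes an angle greater than $C/L$ with both axes. Then both endpoints and the staircase use the same $\sigma$, and Lemma 3.2 applies.

(ii) Otherwise, all but $O(1)$ steps are parallel to one axis, and the staircase stays within $O(1)$ of its chord. Since it crosses a full block of length $L$, its cutoff can be taken within $O(1/L)$ of $0$ or $1$.

In both cases (T1)–(T2) follow, and the direction $v'$ is within $O(1/L)$ of every direction $v$ occurring in (T3). The integrand of (5.3) vanishes unless the signs of $l$ at $v$ and $v'$ differ. This confines $u$ to a set of measure $O(1/L)$, so every reduced length is $O(1/L)$.

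Moreover, only $O(1)$ steps of each staircase contribute. In the term for $\sigma$, we need $|\theta_j^\sigma-\mu|\le C/L$. The term for $-\sigma$ contributes only if the staircase is within an angle $O(1/L)$ of an axis, say the horizontal one. Then $u\le C/L$, and $\Delta\xi_{-\sigma,u}\ne0$ only at the $O(1)$ vertical steps and at the $O(1)$ steps with $\theta^{-\sigma}\le C/L$. There are $O(L)$ staircases, and (T3) follows. **Q.E.D.**

Lemma 4.4 now gives the upper bound in (2.1). For the lower bound, we cut a shortest path into $O(1+h|x-y|)$ short pieces and apply Lemmas 4.1 and 4.3. We have proved the following.

**Theorem 5.1:** For $m=2$, the rule (5.2) is accurate.

## VI. HIGHER DIMENSIONS

For $m\ge3$, we first build a network in which the vehicle carries a bounded stock of tokens. Each coordinate then chooses its own thresholds, and the tokens keep the coordinates in step. Afterwards we draw this network in the grid.

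Let $a_{ii}=10+50m$ and $a_{ik}=10$ for $i\ne k$. Let $A^0$ be the positive definite matrix with entries $a_{ik}+1/2$. If $t_{ik}\in[a_{ik},a_{ik}+1]$, diagonal dominance shows that

$$\sum_iv_it_{ik}=\Theta+R_k\ \text{ for all }k\quad\Longrightarrow\quad|50m\,v_i-\Theta|\le|\Theta|/3+C|R|\ \text{ for all }i. \tag{6.1}$$

A *layer* is specified by an invertible integer matrix $Q$. Given $M$, define $\rho>0$ and a positive definite matrix $A$ by

$$Q^TMQ=4m\rho^2A^2,\qquad\det A=\det A^0.$$

Let $\eta(M)=\max_{i,k}|A_{ik}-A^0_{ik}|$ and $\Phi_{ik}(u)=A_{ik}^2/(a_{ik}+u)$. The nodes of the layer are the pairs $(z,b)$ with $z\in\mathbb Z^m$ and $b\in\{0,\dots,B\}^m$. Such a node is located at $Qz$, and we call $z$ its layer coordinates. With $\theta=\theta^+$, there are two kinds of moves, allowed whenever they lead to a node.

- An *advance* in direction $i$, with bits $\beta_k\in\{0,1\}$, raises $z_i$ from $j$ to $j+1$ and adds $a_{ik}+\beta_k$ to each $b_k$. It costs $\rho\sum_k\big(\Phi_{ik}(0)+\beta_k\Phi_{ik}'(\theta_j)\big)\ge0$.
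- A *payment* subtracts one from every $b_k$. It costs $m\rho$.

Suppose that bits $\beta_{ik}(j)$ are prescribed for all $i,k,j$. The *greedy schedule* starts from $b=0$, pays whenever it can, and otherwise advances in a direction $i$ with $b_i=0$. Its stock stays bounded. To see this, let $\bar b$ be the mean of the $b_k$ and let $U=\sum_k(b_k-\bar b)^2\le m^2\bar b^2$. Payments leave $U$ unchanged, and an advance changes it by at most $-98m\bar b+C$. So $U$ is bounded, and hence so is $b$. We fix $B=B(m)$ large enough for all greedy schedules.

Given $\omega=(M,p)$, let $v=Q^{-1}M^{-1}p$ and $\zeta=\sqrt m\,Av/|Av|$. Then $Q^Tp=2H\rho A\zeta$. When $A$ and $\zeta$ have positive entries, define $\mu_{ik}=A_{ik}/\zeta_k-a_{ik}$. Note that

$$\sum_iv_i(a_{ik}+\mu_{ik})=|Av|/\sqrt m\qquad\text{for every }k. \tag{6.2}$$

We use the potential

$$\chi=-H\rho\Big(\sum_k\zeta_k^2b_k+\sum_{i,k}\int_0^1\mathbf 1\{u<\mu_{ik}\}\,\Phi_{ik}''(u)D(z_i,u)\,du\Big). \tag{6.3}$$

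A payment has zero reduced length, because $|\zeta|^2=m$. Let $f_{ik}=\Phi'_{ik}+\zeta_k^2$, an increasing function that vanishes at $\mu_{ik}$. Integration by parts shows that the reduced length of an advance is $H\rho$ times

$$\sum_k\big[\beta_kf_{ik}(\theta_j)-\min\{0,f_{ik}(\theta_j)\}\big]+\sum_k\Big[\min_{0\le u\le1}\big\{\Phi_{ik}(u)+\zeta_k^2(a_{ik}+u)\big\}-2A_{ik}\zeta_k\Big]. \tag{6.4}$$

All terms are nonnegative. If every $\mu_{ik}$ lies in $[0,1]$, the second sum vanishes. The $k$th term of the first sum is then $O(|\theta_j-\mu_{ik}|)$, and it is zero if $\beta_k=\mathbf 1\{\theta_j<\mu_{ik}\}$.

A layer *suits* $\omega$ if $\eta(M)<1/8$ and $1/4<\mu_{ik}<3/4$ for all $i,k$. For any $\omega$, some real matrix $Q$ gives $A=A^0$ and $v$ proportional to $(1,\dots,1)$, so that $\mu_{ik}=1/2$. The scale of $Q$ does not affect this. By rational approximation and compactness, we can fix finitely many layers such that every $\omega$ with $H(\omega)=1$ has a neighborhood of radius $c$ suited by one of them.

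The network $\Gamma$ has the nodes of all these layers. Its arcs depend on two large constants $J$ and $W$, chosen in that order.

- Each sequence of moves in a layer that contains exactly $J$ payments gives an arc between its endpoints. Its length is the cost of the moves plus a *penalty* $W\rho(\eta-1/8)^+$. The arc is undirected, but we call the direction of the moves *forward*.
- Any two nodes within a fixed large distance are joined by a *transfer arc* of length $W(\det M)^{1/2m}$. Nodes at bounded distance are then connected by $O(1)$ transfer arcs.

**Lemma 6.1:** For suitable $J$ and $W$, we have $|d_\Gamma(x,y)-d(x,y)|\le C\Lambda(1+h|x-y|)$.

**Proof:** *Decomposition of a path.* The displacement $v\ge0$ of a forward arc, in layer coordinates, satisfies $\sum_iv_it_{ik}=J+O(B)$ for some $t_{ik}\in[a_{ik},a_{ik}+1]$. By (6.1), for large $J$, the chord of any forward path has $v_i\ge c|v|$ for all $i$. So, if $\eta\le1/3$, then (6.3) is a corrector for such a path, with the penalties omitted. It satisfies $|\chi|\le C_0$, where $C_0$ does not depend on $J$ or $W$.

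When $\eta\le1/3$ we also have $A_{ik}/t_{ik}\in[10/11,11/10]$. Two forward displacements $v,v'$ thus satisfy $|(A(v-v'))_k|\le J/5+O(B)$. Hence two consecutive arcs of opposite orientation have a net displacement of norm at most $2m\rho(J/5+O(B))$, while their total length is at least $2m\rho J$.

Consider a short path, or any path if $M$ is constant. Call a layer *open* if $\eta\le1/4$ at the start of the path. Throughout the path, $\eta\le1/3$ for open layers and $\eta\ge1/5$ for the others. We split the path into forward or backward *runs* in open layers, separated by *breaks*. A break is a transfer arc, an arc of a layer that is not open, or a pair of arcs of opposite orientation as above. For large $J$ and $W$, the length of each break exceeds the $d$-distance between its ends by at least $2C_0+1$. There is at most one more run than there are breaks.

*Property F.* The lower bound follows from this decomposition and (4.4). For the upper bound, use transfer arcs to move the two endpoints into a layer that suits their difference $v$, whose size $\ell$ we may assume large. Among the $v_i$ indices to be crossed in direction $i$, set $\beta_{ik}(j)=1$ at the $\lfloor\mu_{ik}v_i\rfloor$ indices with the smallest $\theta_j$. By (3.1), this differs from the rule $\theta_j<\mu_{ik}$ at $O(\log\ell)$ indices, all with $|\theta_j-\mu_{ik}|=O(\ell^{-1}\log\ell)$. The total reduced length is therefore $O(1)$.

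Run the greedy schedule until it asks to advance a coordinate that has reached its target. By (6.2), the remaining displacement satisfies the hypothesis of (6.1) with $R=O(1)$. One of its components is zero, so all are $O(1)$. We group the moves into arcs, discard the last incomplete group, and finish with $O(1)$ transfer arcs. By (4.3), the length is the norm of the displacement plus $O(1)$.

*The lower bound.* By Lemma 4.1, the runs of a short shortest path are straight. Apply Lemma 4.3 to each run. The breaks pay for all but one of the terms $2C_0+1$, so the total loss is $O(\Lambda)$. A general shortest path is cut into short pieces.

*Property T.* Choose a layer that suits a neighborhood of all the $\omega_\gamma(\tau)$, and write $\gamma$ in its coordinates. By (6.1)–(6.2), $\dot\gamma_i\ge c$. We may thus regard $\mu_{ik}$ as a $Ch$-Lipschitz function of $\gamma_i$, extended as a constant beyond the ends. Counting from a fixed multiple of $L$, let

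$$\Delta_{ik}(j)=\sum_{j'<j}\beta_{ik}(j')-\int^j\mu_{ik}.$$

In each block of length $L$, put $\beta_{ik}=1$ at the indices with the smallest thresholds. Choose their number so that $|\Delta_{ik}|\le1$ at multiples of $L$. By Lemma 3.2, $\Delta_{ik}$ is $O(\log L)$, satisfies (3.1), and has mean absolute value $O(\sqrt{\log L})$ on each block. By averaging, there are $\tau_0\in[L,2L]$ and $z_0=\gamma(\tau_0)+O(1)$ with all $\Delta_{ik}(z_{0,i})=O(\sqrt{\log L})$.

Run the greedy schedule from $z_0$, and let $z_t$ be the position after $tJ$ payments. Define $\tau_t$ by $\int_{\tau_0}^{\tau_t}|A\dot\gamma|/\sqrt m=tJ$, and stop at the last $t$ with $\tau_t\le T-L$. Then (T1) holds. Counting tokens of type $k$ and subtracting the integral of (6.2), we find

$$\sum_i\int_{\gamma_i(\tau_t)}^{z_{t,i}}(a_{ik}+\mu_{ik})=\sum_i\big(\Delta_{ik}(z_{0,i})-\Delta_{ik}(z_{t,i})\big)+O(1).$$

The left-hand side has the form $\sum_i\delta_{t,i}t_{ik}$. So (6.1), with $\Theta=0$, gives the first and third bounds in (T2). It also gives the second, because the $t_{ik}$ vary by $O(1/L)$ over $L$ steps, and over longer stretches the first bound suffices.

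An index $j$ crossed in direction $i$ during the $t$th arc is within $O(\log L)$ of $\gamma_i(\tau_t)$. For the $\omega$ in (T3), $\mu_{ik}(\omega)$ is therefore within $O(1/L)$ of the cutoff used in the block of $j$. By (6.4) and Lemma 3.2, each of the $O(L)$ blocks contributes $O(1/L)$. This proves (T3), and Lemma 4.4 completes the proof. **Q.E.D.**

It remains to draw $\Gamma$ in the grid. Its underlying graph is periodic, although its lengths are not. Let $\lambda=c(\det M)^{1/2m}$ be less than half of every arc length, and subtract $\lambda$ from each arc. Replace each node by a collection of binary trees, one rooted at each incident arc, with root-to-leaf lengths $\lambda/8$. Join every two of these trees by an arc of length $3\lambda/4$ between leaves reserved for that pair. Crossing a former node now costs exactly $\lambda$, and all degrees are at most three.

Since $m\ge3$, general position allows us to draw this graph periodically, with disjoint axis-parallel polygonal arcs having rational corners. It then lies in a grid $k^{-1}\mathbb Z^m$. We divide the length of each arc equally among its grid arcs. Unused grid arcs get a length that is a large multiple of $\lambda$, so that any excursion through them can be replaced by a cheaper path in the drawing.

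These operations change distances by $O(1)$ at the ends of a path, and by $O(h)$ per arc through the sampling points. All lengths have the required homogeneity in $M$. Rescaling by $k$, we obtain:

**Theorem 6.1:** For every $m\ge3$ and every $\kappa$, there is an accurate rule.

## VII. A LOWER BOUND FOR LIPSCHITZ COSTS

We now show that the factor $\sqrt{\log(1/h)}$ is unavoidable in the plane. The obstruction is that two shortest paths, once separated, do not meet again.

Consider the lines $\lambda(x)=b+\mu x$, with $b\in[0,N)$ and $\mu\in[0,1)$, equipped with the measure $db\,d\mu$. Let $X\subset[0,N)$ be a block of length $4^k$.

**Lemma 7.1:** Suppose that each line is measurably assigned a function $y_\lambda:X\to\mathbb Z\cap[-5N,5N]$, and that the set on which any two of these functions agree is an interval, possibly empty. Let $\delta_\lambda(x)=\lambda(x)-y_\lambda(x)$. Then, for uniformly distributed $(\lambda,x)$,

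$$1+\mathbf E|\delta_\lambda(x)|\ge c\sqrt k.$$

**Proof:** Let $R=500(1+\mathbf E|\delta|)$. We may assume that $k$ is large and $R\le\sqrt k$. For $j>20$, let $I_j$ be the dyadic interval of length $2^{-j}$ containing $\mu$, and let $X_j$ be the block of length $2^{j-20}$ containing $x$. Among the lines with slope in $I_j$, let $\mathcal A_j$ consist of those whose function agrees with $y_\lambda$ at $x$. Let $\mathcal B_j$ consist of those for which it agrees on all of $X_j$.

For all but $O(\log R)$ values of $j\le k$, each of the following events has probability at least $9/10$.

(i) *The measure of $\mathcal A_j$ is at least $2^{-j}/200$.* For each $x$, at most $11N2^j$ possible sets $\mathcal A_j$ partition a total measure of $N$.

(ii) *The mean of $|\delta_{\lambda'}(x)|$ over $\lambda'\in\mathcal A_j$ is at most $R/50$.* This is Markov's inequality.

(iii) *Each quarter of $I_j$ accounts for at least $24\%$ of $\mathcal A_j$.* The entropy of $y=y_\lambda(x)$ is at most $\log N+C$. Given $(x,\mu)$, the entropy of $\lfloor\lambda(x)\rfloor$ is at least $\log N$, while that of $\lfloor\lambda(x)\rfloor-y$ is at most $\log R+C$. So the mutual information of $\mu$ and $y$, given $x$, is at most $\log R+C$. Apply the chain rule to the binary digits of $\mu$. For all but $O(\log R)$ values of $j$, the information about digits $j+1$ and $j+2$, given the earlier ones, is below any prescribed constant. Pinsker's inequality gives the claim.

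(iv) *We have $|\delta_\lambda(x)|\le R$, and the lines $\lambda'\in\mathcal A_j\setminus\mathcal B_j$ with $|\delta_{\lambda'}(x)|\le R$ have measure at most $10^{-4}2^{-j}$.* The first condition fails with probability at most $1/500$. When it holds, the lines in question have slope in $I_j$ and pass within $2R$ of $\lambda$ somewhere over $X$. For fixed $\lambda$, such lines have measure at most $4\cdot4^{-j}|X|$. By the interval hypothesis, each belongs to $\mathcal A_j\setminus\mathcal B_j$ for at most $2|X_j|$ values of $x$. The expected measure is thus at most $8\cdot2^{-20}2^{-j}$, and Markov's inequality applies.

Let $\mathcal B^-$ and $\mathcal B^+$ be the parts of $\mathcal B_j$ with slopes in the first and last quarters of $I_j$. Call the pair $(X_j,\mathcal B_j)$ *balanced* if each part is at least a fifth of $\mathcal B_j$ and, for some $x_0\in X_j$, the mean of $|\delta(x_0)|$ over each part is at most $R/10$. Events (i), (ii) and (iv) imply that $\mathcal B_j$ is at least $96\%$ of $\mathcal A_j$. Together with (iii), they imply that the pair is balanced. So this has probability at least $1/2$.

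Let $Z_j$ be the mean of $e^{\mathrm i\delta(x)/R}$ over $\mathcal B_j$. Let $Z_j'$ be its mean over the part of $\mathcal B_j$ with slope in $I_{j+2}$. The $Z_j$ form a martingale bounded by one, and $Z'_j$ is a conditional expectation intermediate between $Z_j$ and $Z_{j+2}$. Hence

$$\sum_j\mathbf E|Z_j'-Z_j|^2\le2. \tag{7.1}$$

Fix a balanced pair, and let $\mu_0$ be the midpoint of $I_j$. All lines of $\mathcal B_j$ share the same function on $X_j$. Up to a factor of modulus one, the difference of the means of $e^{\mathrm i\delta(x)/R}$ over $\mathcal B^+$ and $\mathcal B^-$ is therefore

$$g(x)=\big(\operatorname{mean}_{\mathcal B^+}-\operatorname{mean}_{\mathcal B^-}\big)\exp\Big(\frac{\mathrm i}R\big[\delta_{\lambda'}(x_0)+(\mu'-\mu_0)(x-x_0)\big]\Big).$$

On both parts, $2^j|\mu'-\mu_0|\in[1/4,1/2]$, and the mean distance of the exponential from $1$ is at most $1/4$. Differentiating, we obtain $\operatorname{Im}g'(x)\ge2^{-j}/(4R)$ on the interval spanned by $X_j$. The mean of $|g|^2$ over $X_j$ is thus at least $c/R^2$. The conditional mean of $|Z_j'-Z_j|^2$ is at least a tenth of that. So (7.1) gives $ck/R^2\le2$. **Q.E.D.**

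**Theorem 7.1:** There is an absolute constant $c>0$ with the following property. Let $h$ be small, and let $w_e\ge0$ be arbitrary numbers on the arcs of $\mathbb Z^2$, possibly depending on $h$. Give the arc $he$ the length $hw_er(hx_e)$. Then there are a $1$-Lipschitz function $r:\Re^2\to[1,2]$ and grid points $x,y\in[-10,10]^2$ such that

$$|d_h(x,y)-d(x,y)|\ge c\,h\sqrt{\log(1/h)}.$$

**Proof:** We use grid units. Let $N$ be the power of two in $[1/h,2/h)$. Suppose that all errors are at most an integer $E$, with $1\le E\le\log N$. We must show that $E\ge c\sqrt{\log N}$.

Fix a line $\lambda$, and nodes $P,P'$ nearest to it in columns $0$ and $N$. Let $\nu$ be the unit vector from $P$ to $P'$. Call a path from $P$ to $P'$ *good* if $\sum w_e\le|P'-P|+CE$. By the error bound for $r=1$, a good path stays in $[-5N,5N]^2$. For the same reason, if $z$ precedes $z'$ on it, then

$$|z'-z|\le\nu\cdot(z'-z)+CE,\qquad\text{and hence}\qquad|z'-z|\le C(|z_1'-z_1|+E). \tag{7.2}$$

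For a good path $\pi$, let $\delta_\pi(x)$ be $\lambda(x)$ minus the ordinate of its first node in column $x$.

*Some good path follows the line.* Take $r=1+\min\{1,\operatorname{dist}(\cdot,\lambda)/N\}$, for which $d(P,P')\le|P'-P|+C$. Comparing with $r=1$, we find a good path $\pi$ with $\sum w_e\operatorname{dist}(x_e,\lambda)\le CEN$. Between its first visits to columns $x$ and $x+2E$, it has weight at least $E$ and, by (7.2), diameter $O(E)$. Therefore

$$\sum_x|\delta_\pi(x)|\le CEN. \tag{7.3}$$

*Every good path follows a slowly varying curve.* Given a good path $\pi'$, take $r=1+\min\{1,\operatorname{dist}(\cdot,\pi')/N\}$. This leaves the length of $\pi'$ unchanged. So there is a curve $\gamma$ from $P$ to $P'$ of cost at most $|P'-P|+CE$. In arc length, it satisfies

$$\int|\dot\gamma-\nu|^2\le CE,\qquad\int\operatorname{dist}(\gamma,\pi')\le CEN.$$

Between the first visits of $\gamma$ to abscissas $x$ and $x+1$, choose the point of that strip that is closest to $\pi'$. Let $f(x)$ be the value of $\lambda(\gamma_1)-\gamma_2$ there. The first inequality shows that $f$ has total variation $O(\sqrt{EN})$. The second, with (7.2), gives

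$$\sum_x|\delta_{\pi'}(x)-f(x)|\le CEN. \tag{7.4}$$

*Passing to unique shortest paths.* Break ties for the lengths $w_e$ in $[-5N,5N]^2$ by a small generic positive perturbation. Divide the columns into blocks of length $4^k$, the largest power of four below $N^{1/4}$. Cut $\pi$ at its first visits to the block boundaries, and replace every other piece by the unique shortest path between its ends. The result $\pi'$ is good.

On the unchanged blocks, $\delta_{\pi'}=\delta_\pi+O(E)$ by (7.2). So (7.3)–(7.4) give $\sum|f|\le CEN$ there. The same holds on the other blocks, since $4^k\sqrt{EN}\le N$. By (7.4) and (7.2), the replacement paths deviate from $\lambda$ by $O(E)$ on average.

Averaging over $\lambda$, we find one block $X$ and, for each line, a unique shortest path crossing $X$, such that the mean deviation over $(\lambda,x)$ is $O(E)$. There are finitely many paths, so the choice can be made measurable. Let $y_\lambda(x)$ be the ordinate of the first node of this path in column $x$. If two such functions agree at two columns, the paths coincide between those nodes, so the functions agree at all columns in between. Lemma 7.1 gives $E\ge c\sqrt k$. **Q.E.D.**

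## VIII. APPLICATIONS

We return to the original units and to the exit problem of [T]. A vehicle starts in a bounded open set $G$, stops when it reaches $\partial G$, and then pays a Lipschitz terminal cost $q$. Let $V^*$ be the optimal cost-to-go. We assume that a point of $\partial G$ is given in every grid cell that meets $\partial G$. We count evaluations of the data, and of fixed algebraic functions of $M$, as single operations. After tabulating $O(1/h)$ thresholds, each arc length takes $O(1)$ operations.

**Theorem 8.1:** Let $n=h^{-m}$. One shortest path computation on the nearest-neighbor grid, taking time $O(n)$, gives $V^*$ at all grid points of $G$:

(a) with error $O(h\Lambda)$, in the smooth or the Lipschitz case, if $|q(y)-q(y')|\le d(y,y')$ on $\partial G$;

(b) with error $O(h\sqrt{\log(1/h)})$, for any Lipschitz $q$, if $M=r^2I$ is Lipschitz and $G$ is connected with a $C^2$ boundary.

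The constants may also depend on $G$ and $q$.

**Proof:** In case (a), $V^*(x)=\min_{y\in\partial G}\{d(x,y)+q(y)\}$, because stopping at the first boundary point never increases the cost. Attach a destination node to a corner of each boundary cell, by an arc whose length is the sampled value of $q$, shifted by a constant to be positive. By (2.1), the distances to this node have the stated accuracy. The relevant paths lie in a fixed box with $O(n)$ nodes.

Theorem 4.1 of [T] solves a shortest path problem with arc set $A$, lengths at least one, and distances at most $R$, in time $O(R+|A|)$. After dividing the lengths by $ch$, this is $O(1/h+n)$.

In case (b), multiply $r$ by $1+C\min\{\operatorname{dist}(x,G),c\}$. Near $G$, projection onto $\overline G$ increases costs by a factor of at most $1+O(\operatorname{dist}(x,G))$. For large $C$, leaving $\overline G$ is therefore never profitable. Curves in $\overline G$ can be pushed into $G$ at arbitrarily small cost. So the same formula for $V^*$ holds for the modified cost, which is Lipschitz. **Q.E.D.**

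For $m=2$ the graph is planar, so results on planar graphs apply directly to the continuous distance $d$. The oracle of [CGL] uses $n^{1+o(1)}$ space and returns the cost between any two grid points, with the accuracy (2.1), in polylogarithmic time. The structure of [FR] supports such queries, and changes of single cost samples, in amortized time $n^{2/3}\log^{O(1)}n$. This is relevant to the on-line reoptimization that motivated [T].

**Theorem 8.2:** Let $X$ be a closed connected smooth Riemannian manifold of dimension $m\ge2$. There is a constant $C$ such that, for every $R\ge1$, the dilation $RX$ contains a $C$-net that is the node set of a graph with the following properties. Its degrees are at most $C$, its arc lengths lie in $[1/C,C]$, and its distances are within $C$ of those of $RX$.

**Proof:** Let $h=1/R$, which we may assume small. Cover $X$ by the interiors of finitely many compact sets, each lying in a chart. Extend the metric from a neighborhood of each set to a smooth field on $\Re^m$, and keep the part of its weighted grid that lies in the set. Join nodes of different charts that are within $Ch$ by arcs of length $Wh$.

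A path of length $\ell$ in one chart splits into $O(1+\ell)$ pieces, so small that the extended metric and $X$ give the same distance between their ends. By (2.1), the path is shorter than the distance between its ends by at most $Ch(1+\ell)$. For large $W$, the joining arcs pay for all but one of the terms $Ch$.

Conversely, a minimizing geodesic splits into $O(1)$ small pieces, each lying so deep in one set that the corresponding shortest grid path stays there. All distances are thus correct up to $O(h)$. It remains to multiply by $R$. **Q.E.D.**

Taking $X$ to be a round sphere answers the question about spheres in [BI].

## IX. DISCUSSION

Digitization bias can be removed without adding directions of motion. The accuracy that remains available depends on the cost. Shortest paths in the planar grid must wander about $\sqrt{\log(1/h)}$ cells from the curves that they represent. A smooth cost averages this wandering out, while a Lipschitz cost can detect it.

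The results have limitations. They concern optimal costs; the shortest path itself is a staircase, and must be smoothed before a vehicle can follow it. The planar rule is simple, but the constants for $m\ge3$ are very large, and we report no numerical experiments. Theorem 7.1 covers only the plane, and does not exclude lengths that depend on $r$ in a more elaborate way. Finally, we do not know whether the order $h$ can be attained for general direction-dependent costs when $m\ge3$, since the token construction uses the quadratic form of the norm.
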